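\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ram}{R_{\mathrm{am}}}
\newcommand{\fma}{{\small\texttt{fma}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{On the Worst-Case Multiplicative Complexity\\ of Derivatives of Arbitrary Order}
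\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The chain rule turns a program for a function into a program for its
derivatives. We ask whether any other method can be substantially cheaper in
the worst case. Cost is the number of nonscalar multiplications and divisions,
relative to that of the function, for long programs that may have passive
inputs.

For every linear differential operator of order $p$ with constant
coefficients we prove that this relative cost lies between $1/6$ and $p$ times
the amortized rank of multiplication in the apolar algebra of the operator.
The chain rule attains the upper bound. The lower bound is unconditional and
holds for all straight-line programs. In particular, tangents and adjoints of
order $p$ in independent directions have relative cost $2^p$ up to a factor of
$\mathcal{O}(p)$.

For fixed $p$ and long programs, we also compute the full $p$-th derivative of
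a scalar function with respect to $n$ inputs at relative cost
$n^{\lfloor 2p/3\rfloor+o(1)}$ instead of the usual $\mathcal{O}(n^{p-1})$.
This upper bound holds even if all arithmetic operations are counted. In the
nonscalar measure its exponent is optimal for $p=1,2,4$, and it is optimal for
all $p$ unless additivity of tensor rank fails by a polynomial factor.
\end{abstract}

\section{Introduction}

The chain rule can be evaluated in many ways. Naumann \cite{Naumann2021}
studied the problem of finding the cheapest one and, extending
\cite{Naumann2008}, showed it to be NP-complete for derivatives of every order.
Bentert et al.\ \cite{Bentert2025} proved NP-completeness for vertex
elimination with independent elemental derivatives. These results concern the
search for the optimum. This paper is about its size.

We consider polynomial maps $\Y=F(\X,\bth)\in\R^m$. Derivatives are taken with
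respect to the {\em active} inputs $\X\in\R^n$, and $F^{[p]}$ denotes the
derivative tensor of order $p$. The {\em passive} inputs $\bth$, such as
parameters or data, may be arbitrary in number. A {\em program of length $s$}
for $F$ has the form
\begin{equation}\label{eqn:prog}
z_j=a_j\cdot b_j\qquad\text{for } j=1,\ldots,s,
\end{equation}
where $a_j$ and $b_j$ are affine functions of $\X,\bth,z_1,\ldots,z_{j-1}$ with
real coefficients, and $\Y$ is an affine function of
$\X,\bth,z_1,\ldots,z_s$. For upper bounds at a fixed order $p$ this form
covers other elemental functions of bounded arity as well. Each of them can be
replaced by its Taylor polynomial, with the expansion point and the given
elemental derivatives as passive inputs.

Programs for derivatives may also contain steps $z_j=a_j/b_j$. The least length
of such a program for a list $G$ of rational functions is its
{\em multiplicative} or {\em nonscalar complexity} $L(G)$ \cite{BCS1997}.
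In this measure a gradient costs at most three times as much as the function
\cite{BaurStrassen1983}. Algorithmic differentiation yields $F^{[p]}$ at
relative cost $\mathcal{O}(n^p)$ with tangents and
$\mathcal{O}(m\cdot n^{p-1})$ with adjoints \cite[Section~3]{Naumann2021};
see also \cite{GUW2000,GriewankWalther2008,NaumannLee2026}. These methods
treat one elemental operation at a time. A method that inspects the whole
program might conceivably do much better.

To cover all orders at once, let
\begin{equation}\label{eqn:P}
PF=\sum_{i=1}^m\;\sum_{|\alpha|\le p}c_{i,\alpha}\,
\frac{\partial^{|\alpha|}F_i}{\partial\X^\alpha}
\qquad(c_{i,\alpha}\in\R)
\end{equation}
be a nonzero operator of order $p\ge1$. Its {\em apolar algebra} is
\begin{equation}\label{eqn:A}
A_P=\R[\X]/I_P,\qquad
I_P=\{g\in\R[\X]: P(g\cdot h)(0)=0\text{ for all }h\in\R[\X]^m\}.
\end{equation}
The ideal $I_P$ is proper and contains all monomials of degree greater than
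$p$. Hence $A_P$ is a local algebra of finite dimension $r$. It retains the
part of a Taylor expansion that can influence $PF$. For example,
$P=\partial/\partial x_1$ gives the dual numbers. Applying the chain rule to
Equation~(\ref{eqn:prog}) amounts to running the program in $A_P$.

Our main result, Theorem~\ref{thm:main}, is a converse. Any method that
evaluates $PF$ cheaply for all $F$ yields a cheap bilinear algorithm for many
independent products in $A_P$. Consequently, a suitably scheduled evaluation
of the chain rule is optimal in the worst case up to a factor of $6p$. No
assumption is made on how the competing derivative program is obtained.
Section~\ref{sec:ta} draws the consequences for tangents and adjoints. It also
lowers the exponent for full derivative tensors of long programs from $p-1$ to
$\lfloor2p/3\rfloor$, and examines whether this is best possible.

The upper bound for full tensors holds also for the number of
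fused-multiply-add (\fma) operations, which is the measure of
\cite{Naumann2021}. The lower bounds on relative cost do not transfer to that
measure, because our hard functions contain dense linear maps with constant
coefficients.

The closest earlier work is by Brand and Pratt \cite{BrandPratt2020}. They
bound the number of nonscalar multiplications needed to apply a differential
operator to a homogeneous polynomial in terms of the rank of the apolar
algebra. The bound $R(A_P)$ in Theorem~\ref{thm:main} is essentially theirs.
The published lower bounds that we know of are either logarithmic or hold in
restricted models. The bound of \cite{BaurStrassen1983} for elementary
symmetric functions gives a factor of $\Omega(\log p)$ for the $p$-th
derivative of $\prod_{i\le2p}(x+\theta_i)$. Martens, Sutskever and Swersky
\cite{MSS2012} exclude constant relative cost for the diagonal of the Hessian
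in circuits of bounded depth. Pratt \cite{Pratt2019} determines the cost when
the function is accessible only through evaluations.

\section{Complexity Analysis}

The analysis relates the following two quantities.

\begin{definition}[Relative cost]
For an operator $P$ as in Equation~(\ref{eqn:P}), or a finite list of such
operators, let
\[
\kappa(P)=\limsup_{s\to\infty}\;\frac1s\,
\max\{L(PF): F\text{ has a program~(\ref{eqn:prog}) of length at most }s\}.
\]
\end{definition}

A list costs at least as much as any linear combination of its members.

All vector spaces on which multilinear forms are defined are real and of
finite dimension. The {\em rank} $R(\tau)$ of a trilinear form $\tau$ is the
least $t$ such that
$\tau(\bu,\bv,\bw)=\sum_{i=1}^t\alpha_i(\bu)\beta_i(\bv)\gamma_i(\bw)$ with
linear forms $\alpha_i,\beta_i,\gamma_i$. An algebra $A$ is identified with the
form $(a,b,\varphi)\mapsto\varphi(ab)$ on $A\times A\times A^*$. We write
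$s\odot\tau$ for the sum of $s$ copies of $\tau$ on disjoint sets of variables.

\begin{definition}[Amortized rank]
$\displaystyle \Ram(\tau)=\inf_{s\ge1}\frac{R(s\odot\tau)}{s}
=\lim_{s\to\infty}\frac{R(s\odot\tau)}{s}$.
\end{definition}

The two expressions agree by subadditivity. For example, dual numbers can be
multiplied with three multiplications, and part (c) of the next lemma shows
that their amortized rank is also three.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(a)] $L(f,\nabla f)\le3L(f)$ for every rational function $f$.
\item[(b)] $R(\tau)\le6L(\tau)$ for every trilinear form $\tau$.
\item[(c)] A commutative algebra $A$ of finite dimension with unit and with
$q$ maximal ideals satisfies $R(A)\ge2\dim A-q$. Hence
$2r-1\le\Ram(A_P)\le R(A_P)\le r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) see \cite{BaurStrassen1983}. The rank of a bilinear map is at most
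twice its nonscalar complexity, even with divisions
\cite{Strassen1973}, \cite[Chapter~14]{BCS1997}. Applied to
$\nabla_{\bw}\tau$ this gives (b). The first inequality in (c) is the theorem
of Alder and Strassen \cite{AlderStrassen1981}. Apply it to the product
algebra $s\odot A_P$, which has $s$ maximal ideals.
\end{proof}

We use three standard facts on semialgebraic sets \cite{vdDries1998}. Such a
set is a finite union of $C^1$ manifolds. Its dimension does not increase
under polynomial maps. If its projection to $\R^N$ has positive measure, then
the projection has a $C^1$ section over some nonempty open set.

The next lemma says that a space of bilinear forms can be tested on few
vectors, provided that few directions are disregarded. Its proof combines an
observation that goes back to Flanders \cite{Flanders1962} with a tangent
space argument of the kind used by Cohen and Moshkovitz
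\cite{CohenMoshkovitz2021} to bound slice rank.

\begin{lemma}\label{lem:test}
Let $V$ be a space of bilinear forms on $E_1\times E_2$ with $\dim V\le k^3$
for an integer $k\ge1$. There are subspaces $H_i,U_i\subseteq E_i$ with
$\dim H_i\le2k^2$ and $\codim U_i\le k^2$ such that every form in $V$ that
vanishes on $H_1\times H_2$ also vanishes on $U_1\times U_2$.
\end{lemma}

\begin{proof}
If $N(\epsilon)$ is a $C^1$ curve of linear maps with
$\rank N(\epsilon)\le\rank N(0)$, then
\begin{equation}\label{eqn:fl}
N'(0)\,\ker N(0)\subseteq\im N(0).
\end{equation}
Indeed, suppose that $e\in\ker N(0)$ violates this, and let
$N(0)e_1,\ldots,N(0)e_q$ be a basis of $\im N(0)$. Then the $q+1$ vectors
$N(\epsilon)e_1,\ldots,N(\epsilon)e_q,N(\epsilon)e/\epsilon$ are linearly
independent for small $\epsilon\ne0$, a contradiction.

Start with $H_1=H_2=0$. Let $V_0\subseteq V$ consist of the forms that vanish
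on $H_1\times H_2$, and let $\phi(\bu,\bv)\in V_0^*$ be evaluation at
$(\bu,\bv)$. As long as there are $\bu_1,\ldots,\bu_k$ and
$\bv_1,\ldots,\bv_k$ for which the $k^2$ functionals $\phi(\bu_i,\bv_j)$ are
linearly independent, add these vectors to $H_1$ and $H_2$ and update $V_0$.
Each round lowers $\dim V_0$ by at least $k^2$. The process therefore stops
after at most $k$ rounds, with $\dim H_i\le k^2$. Fix the final $V_0$.

For $\bv\in E_2$ let $M_{\bv}:V_0\to E_1^*$ map $f$ to $f(\cdot,\bv)$. Its
transpose is $\bu\mapsto\phi(\bu,\bv)$. We claim that the algebraic cone
\[
\Sigma=\{\bv\in E_2:\rank M_{\bv}\le k^2\}
\]
has codimension less than $k$. Suppose not. By counting dimensions we can
choose $\bv_j\notin\Sigma+\spn(\bv_1,\ldots,\bv_{j-1})$ for $j=1,\ldots,k$.
These vectors span a space $J$ of dimension $k$ with $J\cap\Sigma=\{0\}$.
We construct $\bu_1,\ldots,\bu_k$ in turn. In step $i$ let
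$S=\sum_{l<i}\phi(\bu_l,J)$ and consider the maps
\[
N_{\bu}:J\to V_0^*/S,\qquad \bv\mapsto\phi(\bu,\bv)+S,
\]
which depend linearly on $\bu$. Choose $\bu_i$ such that $N_{\bu_i}$ has
maximal rank. If $\bv\in\ker N_{\bu_i}$, then Equation~(\ref{eqn:fl}) for the
curves $N_{\bu_i+\epsilon\bu}$ gives $\phi(\bu,\bv)\in S+\phi(\bu_i,J)$ for all
$\bu$. This space has dimension at most $k^2$, so $\bv\in\Sigma$ and
$\bv=0$. Thus $N_{\bu_i}$ is injective in every step, and the
$\phi(\bu_i,\bv_j)$ are linearly independent. This contradicts the stopping
condition and proves the claim.

Hence $\Sigma$ contains a $C^1$ manifold of codimension less than $k$ in $E_2$
on which $\rank M_{\bv}$ is constant. Let $\bv_0$ be one of its points and
$U_2$ the tangent space at $\bv_0$. By Equation~(\ref{eqn:fl}),
\[
M_{\bv}\,\ker M_{\bv_0}\subseteq\im M_{\bv_0}\qquad\text{for all }\bv\in U_2.
\]
Let $U_1$ be the common kernel of the linear forms in $\im M_{\bv_0}$. Its
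codimension is at most $k^2$. Add a complement of $U_1$ to $H_1$, and add
$\bv_0$ to $H_2$. Let $f\in V$ vanish on the enlarged $H_1\times H_2$. Then
$f\in V_0$, and $M_{\bv_0}f$ vanishes both on $U_1$ and on its complement. So
$f\in\ker M_{\bv_0}$. For $\bv\in U_2$ the form $f(\cdot,\bv)$ therefore lies in
$\im M_{\bv_0}$ and vanishes on $U_1$.
\end{proof}

Let $R_c(\tau)$ be the least rank of a restriction of $\tau$ to subspaces of
codimension at most $c$ in each of its three arguments. In particular,
$R_0=R$. Let $\mathcal{B}$ be the vector space of block diagonal matrices
\[
X=\diag(X_1,\ldots,X_r)\in\R^{rs\times r\ell},\qquad X_i\in\R^{s\times\ell}.
\]
The central step shows that substituting $X\bu$ for an argument of $\tau$ saves
no more than giving up a few dimensions would, although $\ell$ may be much
smaller than $s$. Known results on random coordinate restrictions
\cite{BrietCastroSilva2024} lose a factor that depends on the rate of
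compression, which we cannot afford. The proof starts by differentiating a rank
decomposition, as in Terracini's lemma \cite{Terracini1911}.

\begin{lemma}\label{lem:lift}
Let $\tau$ be a trilinear form on $\R^{rs}\times E_2\times E_3$. Let
$t,c\ge0$ and $k\ge1$ be integers with
\[
t+c\le k^3,\qquad rs\le k^3,\qquad \ell\ge2c+4k^2,
\]
and set $d=k^2+\lceil24k^5/\ell\rceil$. If
$R_c\bigl(\tau(X\,\cdot,\cdot,\cdot)\bigr)\le t$ for almost all
$X\in\mathcal{B}$, then $R_{c+d}(\tau)\le t$.
\end{lemma}

\begin{proof}
By assumption, for almost all $X$ there is an identity
\begin{equation}\label{eqn:dec}
\begin{split}
\tau(X\bu,\bv,\bw)={}&\sum_{i=1}^t\alpha_i(\bu)\beta_i(\bv)\gamma_i(\bw)\\
&+\sum_{j=1}^c\bigl(\lambda_j(\bu)f_j(\bv,\bw)+\mu_j(\bv)f_j'(\bu,\bw)
+\nu_j(\bw)f_j''(\bu,\bv)\bigr)
\end{split}
\end{equation}
with linear forms $\alpha_i,\beta_i,\gamma_i,\lambda_j,\mu_j,\nu_j$ and bilinear
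forms $f_j,f_j',f_j''$. Here the $\lambda_j$, $\mu_j$ and $\nu_j$ cut out the
three subspaces. Equation~(\ref{eqn:dec}) is a system of polynomial equations
in $X$ and the coefficients of these forms. The forms can therefore be chosen
as $C^1$ functions of $X$ near some point $X^0$.

From now on the symbols denote the forms at $X^0$. Let $E_1',E_2',E_3'$ be the
common kernels of the $\lambda_j$, the $\mu_j$ and the $\nu_j$, respectively. On
these spaces define
\[
V_1=\spn\{\beta_i\gamma_i,\,f_j\},\qquad
V_2=\spn\{\alpha_i\gamma_i,\,f_j'\},\qquad
V_3=\spn\{\alpha_i\beta_i,\,f_j''\}.
\]
Each has dimension at most $t+c\le k^3$. Differentiate
Equation~(\ref{eqn:dec}) at $X^0$ in an arbitrary direction $X\in\mathcal{B}$.
The left-hand side is linear in $X$. All terms with an undifferentiated factor
$\lambda_j$, $\mu_j$ or $\nu_j$ vanish on $E_1'\times E_2'\times E_3'$. On this
product we obtain
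\begin{equation}\label{eqn:tan}
\tau(X\bu,\bv,\bw)=D_1^X(\bu,\bv,\bw)+D_2^X(\bu,\bv,\bw)+D_3^X(\bu,\bv,\bw),
\end{equation}
where the trilinear form $D_i^X$ depends linearly on $X$ and becomes an element
of $V_i$ when its $i$-th argument is fixed.

We now remove $D_2^X$ and $D_3^X$. Apply Lemma~\ref{lem:test} to $V_2$ and to
$V_3$. In the shared first argument take the sum of the two test spaces and the
intersection of the two large spaces. This gives $H_i,U_i\subseteq E_i'$ such
that
\begin{itemize}
\item a form in $V_2$ that vanishes on $H_1\times H_3$ vanishes on
$U_1\times U_3$;
\item a form in $V_3$ that vanishes on $H_1\times H_2$ vanishes on
$U_1\times U_2$.
\end{itemize}
The dimensions of $H_1,H_2,H_3$ are at most $4k^2,2k^2,2k^2$. The codimension
of $U_1$ in $\R^{r\ell}$ is at most $c+2k^2\le\ell/2$. Those of $U_2$ in $E_2$
and of $U_3$ in $E_3$ are at most $c+k^2$.

Let $\mathcal{B}_0$ consist of those $X\in\mathcal{B}$ for which $XH_1=0$ and,
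for $i=1,2,3$, the form $D_i^X$ vanishes whenever its $i$-th argument lies in
$H_i$. These conditions are linear, and
\begin{equation}\label{eqn:codim}
\codim\mathcal{B}_0\le rs\cdot\dim H_1+\sum_{i=1}^3\dim H_i\cdot\dim V_i
\le12k^5 .
\end{equation}
Let $X\in\mathcal{B}_0$. For $\bu\in H_1$ and $\bw\in H_3$ the left-hand side of
Equation~(\ref{eqn:tan}) vanishes, and so do $D_1^X$ and $D_3^X$. Hence, for
every $\bv\in E_2'$, the form $D_2^X(\cdot,\bv,\cdot)\in V_2$ vanishes on
$H_1\times H_3$ and thus on $U_1\times U_3$. In the same way
$D_3^X(\cdot,\cdot,\bw)$ vanishes on $U_1\times U_2$ for every $\bw\in E_3'$.
Only $D_1^X$ remains on $U_1\times U_2\times U_3$. It follows that
$XU_1\subseteq G$, where
\[
G=\{\bz\in\R^{rs}:\tau(\bz,\cdot,\cdot)\text{ agrees on }U_2\times U_3
\text{ with an element of }V_1\}.
\]

Let $q$ be the codimension of $G$, and let $\pi:\R^{rs}\to\R^{rs}/G$ be the
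quotient map. The images of the $r$ blocks $\R^s$ span $\R^{rs}/G$, so their
dimensions add up to at least $q$. The linear map $X\mapsto\pi X$ on
$\mathcal{B}$ therefore has rank at least $q\ell$. Restricting $\pi X$ to $U_1$
lowers this rank by at most $q\cdot\codim U_1\le q\ell/2$. The resulting map
vanishes on $\mathcal{B}_0$. By Equation~(\ref{eqn:codim}),
$q\ell/2\le12k^5$, and so $q\le d$.

Finally, let $G'\subseteq G$ consist of those $\bz$ for which
$\tau(\bz,\cdot,\cdot)$ agrees on $U_2\times U_3$ with a linear combination of
the $\beta_i\gamma_i$ alone. Its codimension in $G$ is at most $c$. The
coefficients of the combination can be chosen linear in $\bz$. Thus $\tau$ has
rank at most $t$ on $G'\times U_2\times U_3$, and all three codimensions are at
most $c+d$.
\end{proof}

\begin{theorem}\label{thm:main}
Every operator $P$ of order $p\ge1$ as in Equation~(\ref{eqn:P}) satisfies
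\[
\tfrac16\,\Ram(A_P)\;\le\;\kappa(P)\;\le\;
\min\{\,p\cdot\Ram(A_P),\;R(A_P)\,\}.
\]
In particular, $\kappa(P)\ge(2r-1)/6$, where $r=\dim A_P$.
\end{theorem}

\begin{proof}
{\em Upper bounds.}
Write $A_P$ in new variables $\bxi$. By Equation~(\ref{eqn:A}), $PF(\X,\bth)$
is a fixed linear function of the classes of the $F_i(\X+\bxi,\bth)$ in $A_P$.
These classes are obtained by running the program for $F$ in $A_P$. Affine
operations remain free, and each product takes $R(A_P)$ multiplications. Hence
\begin{equation}\label{eqn:easy}
L(PF)\le R(A_P)\cdot s\le r^2s .
\end{equation}

To use the amortized rank we must make the products independent of each other.
Let $\mathfrak{m}$ be the maximal ideal of $A_P$. Since
$\mathfrak{m}^{p+1}=0$, there is a decomposition
$A_P=A^{(0)}\oplus\cdots\oplus A^{(p)}$ into subspaces with $A^{(0)}=\R$ and
$\mathfrak{m}^i=A^{(i)}\oplus\cdots\oplus A^{(p)}$. For $i\ge1$ the $i$-th
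component of $z_j=a_jb_j$ is
\[
z_j^{(i)}=a_j^{(0)}b_j^{(i)}+b_j^{(0)}a_j^{(i)}
+\Bigl[\Bigl(\sum_{0<l<i}a_j^{(l)}\Bigr)\cdot
\Bigl(\sum_{0<l<i}b_j^{(l)}\Bigr)\Bigr]^{(i)} .
\]
The components of order zero take $s$ multiplications. Suppose that all
components of order less than $i$ are known. Then the $s$ products in square
brackets can be formed together with $R(s\odot A_P)$ multiplications. They
vanish for $i=1$. A sweep over $j=1,\ldots,s$ completes order $i$ with
$2s\dim A^{(i)}$ further multiplications. In total,
\[
L(PF)\le(2r-1)\,s+(p-1)\,R(s\odot A_P).
\]
Lemma~\ref{lem:known}(c) now gives $\kappa(P)\le p\cdot\Ram(A_P)$.

\medskip
{\em The hard functions.}
The pairing $(g,h)\mapsto P(gh)(0)$ has rank $r$. Hence there are monomials
$g_1,\ldots,g_r$ and monomial multiples $h_1,\ldots,h_r$ of Cartesian basis
vectors of $\R^m$, all of degree at most $p$, such that the matrix
$\bigl(P(g_ih_j)(\X)\bigr)_{i,j}$ is nonsingular at $\X=0$. It is then
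nonsingular for almost all $\X$. Let $\tau_{\X}$ be the trilinear form on
$\R^r\times\R^r\times\R^r$ with coefficients $P(g_ig_jh_l)(\X)$. The operator
$P$ commutes with translations. Wherever the matrix is nonsingular, the
translates $g_i(\X+\cdot)$ and $h_l(\X+\cdot)$ therefore represent bases of
$A_P$ and $A_P^*$. So $\tau_{\X}$ is isomorphic to $A_P$ for almost all $\X$.

Let $s$ be large and $\ell=\lceil s^{9/10}\rceil$. The passive inputs are
$\bu,\bv,\bw\in\R^{r\ell}$, each divided into $r$ blocks of length $\ell$. For
constant matrices $X,Y,Z\in\mathcal{B}$ define
\begin{equation}\label{eqn:hard}
\begin{gathered}
a_j=\sum_{i=1}^rg_i(\X)\,[X_i\bu_i]_j,\qquad
b_j=\sum_{i=1}^rg_i(\X)\,[Y_i\bv_i]_j,\qquad
z_j=a_j\cdot b_j\quad(j=1,\ldots,s),\\
F_{X,Y,Z}=\sum_{i=1}^rh_i(\X)\cdot\bw_i^TZ_i^T\bz,
\qquad\text{where }\bz=(z_1,\ldots,z_s)^T .
\end{gathered}
\end{equation}
The monomials take at most $2pr$ multiplications, and the vectors
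$g_i(\X)\bu_i$ and $g_i(\X)\bv_i$ take $2r\ell$. After that all $a_j$ and $b_j$
are free. The $z_j$ take $s$ multiplications, and the output takes $r\ell+r$.
So $F_{X,Y,Z}$ has a program of length at most
\[
s'=s+3r\ell+(2p+1)r=(1+o(1))\,s .
\]
Expanding Equation~(\ref{eqn:hard}) shows that
\begin{equation}\label{eqn:PF}
PF_{X,Y,Z}(\X,\bu,\bv,\bw)=(s\odot\tau_{\X})(X\bu,Y\bv,Z\bw),
\end{equation}
where the $j$-th copy of $\tau_{\X}$ reads the $j$-th entries of the $r$
blocks.

\medskip
{\em The lower bound.}
Let $t=6\max_{X,Y,Z}L(PF_{X,Y,Z})$. By Equation~(\ref{eqn:easy}),
$t\le12r^2s$ for large $s$. Fix $X,Y,Z$ and an optimal program for
$PF_{X,Y,Z}$. Almost every constant vector can be substituted for $\X$ without
making a denominator vanish identically. By Lemma~\ref{lem:known}(b), the form
in Equation~(\ref{eqn:PF}) thus has rank at most $t$ for almost all $\X$. The
set of all $(\X,X,Y,Z)$ with this property is semialgebraic and hence
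measurable. By Fubini's theorem we can fix $\X$ such that $\tau_{\X}$ is
isomorphic to $A_P$ and, with $\sigma=s\odot\tau_{\X}$,
\[
R\bigl(\sigma(X\,\cdot,Y\,\cdot,Z\,\cdot)\bigr)\le t
\qquad\text{for almost all }(X,Y,Z).
\]

Set $k=\lceil(13r^2s)^{1/3}\rceil$ and let $d$ be as in Lemma~\ref{lem:lift}.
Then $d=\mathcal{O}(s^{23/30})=o(\ell)$. For large $s$ the numerical hypotheses
of that lemma hold for all $c\le2d$. We apply it to each of the three arguments
in turn, using Fubini's theorem each time:
\begin{align*}
R_d\bigl(\sigma(\cdot,Y\,\cdot,Z\,\cdot)\bigr)&\le t
\quad\text{for almost all }(Y,Z),\\
R_{2d}\bigl(\sigma(\cdot,\cdot,Z\,\cdot)\bigr)&\le t
\quad\text{for almost all }Z,\\
R_{3d}(\sigma)&\le t .
\end{align*}
Take three subspaces that witness the last inequality. Each of them projects
onto the space of all coordinates except at most $3d$. We can thus select
$s-9d$ copies of $\tau_{\X}$ such that all three subspaces project onto the
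coordinates of the selected copies. Substitute linear right inverses of these
projections into $\sigma$. The result has rank at most $t$. It is the sum of
$(s-9d)\odot\tau_{\X}$ and of a form of rank at most $9dr^2$ that comes from the
other copies. Hence
\[
(s-9d)\,\Ram(A_P)\le R\bigl((s-9d)\odot A_P\bigr)\le t+9dr^2 .
\]
So some $F_{X,Y,Z}$, which has a program of length $(1+o(1))s$, satisfies
\[
L(PF_{X,Y,Z})=t/6\ge\bigl(\Ram(A_P)/6-o(1)\bigr)\,s .
\]
The last statement of the theorem follows from Lemma~\ref{lem:known}(c).
\end{proof}

All constants hidden in the error terms of the lower bound are polynomial in
$r$ and $p$. Up to a constant factor, that bound therefore holds as soon as $s$
exceeds a fixed polynomial in $r$ and $p$.

As an example, take $m=1$ and $P=\partial^2/\partial x_1\partial x_2$. Then
$A_P=\R[x_1,x_2]/(x_1^2,x_2^2)$, and we may choose
\[
(g_1,\ldots,g_4)=(1,\,x_1,\,x_2,\,x_1x_2),\qquad
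(h_1,\ldots,h_4)=(x_1x_2,\,x_2,\,x_1,\,1).
\]
Each factor $a_j$ in Equation~(\ref{eqn:hard}) has four Taylor coefficients
$[X_i\bu_i]_j$. The function spends one multiplication on $a_jb_j$, whereas its
derivative contains the full product in $A_P$. If the $4s$ coefficients were
independent inputs, then assembling the $a_j$ would itself take $3s$
multiplications, and no separation would result. In the construction they
depend on only $4\ell=o(s)$ inputs, which makes the function cheap. Dependences
between elemental derivatives are what permits the savings in the reduction of
\cite{Naumann2021}. Lemma~\ref{lem:lift} shows that the generic dependences
used here save only a vanishing fraction of the rank.

\section{Tangents and Adjoints}\label{sec:ta}

The tangent of order $p$ is the vector
$F^{[p]}[\dot{\X}_1,\ldots,\dot{\X}_p]\in\R^m$. The adjoint of order $p$ is
the vector
$\bar{\Y}^TF^{[p]}[\dot{\X}_1,\ldots,\dot{\X}_{p-1},\,\cdot\,]\in\R^n$. Nested
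algorithmic differentiation evaluates both at a cost that is exponential in
$p$. By Theorem~\ref{thm:main} this growth cannot be avoided, even if the
directions are known in advance.

\begin{corollary}\label{cor:ta}
\begin{enumerate}
\item[(a)] Let $n\ge p$. For fixed linearly independent directions and fixed
$\bar{\Y}\ne0$, the tangent and the adjoint of order $p$ have relative cost
between $2^p/4$ and $2p\cdot2^p$.
\item[(b)] The derivative $\partial^p/\partial x_1^p$ of a scalar function has
relative cost between $(2p+1)/6$ and $2p+1$.
\item[(c)] The Jacobian has relative cost between $\min(m,n)/3$ and
$3\min(m,n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Linear changes of coordinates are free. We may assume that the directions
are the first Cartesian basis vectors of $\R^n$ and that $\bar{\Y}$ is the
first one of $\R^m$. Both lists then contain
$PF=\partial^pF_1/\partial x_1\cdots\partial x_p$. Its algebra
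$A_P=\R[x_1,\ldots,x_p]/(x_1^2,\ldots,x_p^2)$ has dimension $2^p$, which gives
the lower bound.

The upper bound is a form of fast subset convolution
\cite{BHKK2007,BrandPratt2020}. The algebra with relations
$x_i^2=\epsilon x_i$ is isomorphic to $\R^{2^p}$ for $\epsilon\ne0$. Its
structure constants are polynomials of degree at most $p$ in $\epsilon$.
Interpolation gives $R(A_P)\le(p+1)2^p$, and one run in $A_P$ yields all
entries of the tangent. The adjoint is the gradient of a tangent of order
$p-1$ of $\bar{\Y}^TF$. By Lemma~\ref{lem:known}(a) its relative cost is at
most $3p\cdot2^{p-1}$.

(b) The algebra is $\R[x_1]/(x_1^{p+1})$. It has dimension $p+1$, and rank at
most $2p+1$ by interpolation.

(c) The operator $\sum_{i\le\min(m,n)}\partial F_i/\partial x_i$ has
$r=\min(m,n)+1$. The upper bound is attained by $n$ tangents or $m$ adjoints.
\end{proof}

The usual way to obtain all of $F^{[p]}$ is to let the directions range over
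the Cartesian basis. For $p\ge4$ and long programs this is far from optimal.
We combine two known tools. The first is Wigner's $2n+1$ rule from perturbation
theory, in the Lagrangian form used in quantum chemistry
\cite{HelgakerJorgensen1989}. The second is a theorem of Lotti and Romani
\cite{LottiRomani1983}: for every $\eta>0$ there is an integer $K$ such that a
$D\times D^K$ matrix and a $D^K\times D$ matrix can be multiplied with
$\mathcal{O}(D^{K+1+\eta})$ arithmetic operations.

\begin{theorem}\label{thm:tensor}
For all $p\ge2$ and $\epsilon>0$ there is a constant $C$ with the following
property. Let a scalar function $F$ be given by $T$ additions, subtractions and
multiplications, of which $s$ are nonscalar multiplications. Then $F^{[p]}$ can
be computed with
\[
\mathcal{O}\bigl(n^{\lfloor2p/3\rfloor+\epsilon}\cdot T+n^C\bigr)
\]
arithmetic operations, of which
$\mathcal{O}(n^{\lfloor2p/3\rfloor+\epsilon}\cdot s+n^C)$ are nonscalar. The
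hidden constants depend only on $p$ and $\epsilon$.
\end{theorem}

\begin{proof}
Write the program as in Equation~(\ref{eqn:prog}), with the affine output
$y(\X,\bz)$, and suppress $\bth$. Regard $\bz$ and $\bar{\bz}$ as independent
variables of the Lagrangian
\[
\Lambda(\X,\bz,\bar{\bz})=y(\X,\bz)
+\sum_{j=1}^s\bar z_j\cdot\bigl(a_j(\X,\bz)\,b_j(\X,\bz)-z_j\bigr).
\]
The equations $\partial\Lambda/\partial\bar{\bz}=0$ are the program itself. The
equations $\partial\Lambda/\partial\bz=0$ are its adjoint recurrence. One
forward and one reverse sweep compute their polynomial solution
$\bz(\X),\bar{\bz}(\X)$ with $\mathcal{O}(T)$ operations, of which at most $3s$
are nonscalar. At this solution $\Lambda=F$.

Let $h=\lfloor p/2\rfloor\ge1$. Run both sweeps at $\X+\bxi$ on polynomials in
$\bxi$ truncated after degree $h$. This takes $\mathcal{O}(n^h)$ operations per
step. It yields the Taylor polynomials of degree $h$ of
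$y,a_j,b_j,z_j,\bar z_j$, which we denote by the same symbols. Those of $z_j$
and $\bar z_j$ differ from the exact solution by terms of degree at least
$h+1$. Since $\Lambda$ is stationary at the exact solution, substituting them
changes its value only by terms of degree at least $2h+2>p$. The polynomial $y$
has degree at most $h<p$. Hence the part of degree $p$ of $F(\X+\bxi)$ equals
the part of degree $p$ of
\begin{equation}\label{eqn:wigner}
\sum_{j=1}^s\bar z_j\cdot a_j\cdot b_j-\sum_{j=1}^s\bar z_j\cdot z_j\cdot1 ,
\end{equation}
where the products are not truncated.

Split all factors into homogeneous parts. We need a bounded number of sums
$\sum_ju_jv_jw_j$, in each of which $u_j,v_j,w_j$ are forms of fixed degrees
$p_1\le p_2\le p_3\le h$ with $p_1+p_2+p_3=p$. From $p_3\ge\lceil p/3\rceil$ we
get $p_1+p_2\le\lfloor2p/3\rfloor$. Set $D=n^{\lfloor2p/3\rfloor}\ge n^h$. All
products $u_jv_j$ can be formed with $\mathcal{O}(sD)$ operations. Arrange
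their coefficients as the columns of a $D\times s$ matrix and those of the
$w_j$ as the rows of an $s\times D$ matrix, padding with zeros. The
coefficients of $\sum_ju_jv_jw_j$ are obtained from the product of the two
matrices by at most $D^2$ additions.

Cut the inner dimension into $\lceil s/D^K\rceil$ pieces. The matrix product
then takes $\mathcal{O}(sD^{1+\eta}+D^{K+1+\eta})$ operations. Choose
$\eta=\epsilon/p$. The entries of $F^{[p]}$ are constant multiples of the
Taylor coefficients found.
\end{proof}

For example, let $p=4$ and denote homogeneous parts by superscripts. The terms
of degree at most two cancel in $a_jb_j-z_j$. Equation~(\ref{eqn:wigner}) gives
\[
\frac1{4!}F^{[4]}[\bxi,\bxi,\bxi,\bxi]=\sum_{j=1}^s
\Bigl(\bar z_j^{(0)}a_j^{(2)}+\bar z_j^{(1)}a_j^{(1)}\Bigr)\cdot b_j^{(2)}
+\sum_{j=1}^s\Bigl(\bar z_j^{(1)}b_j^{(1)}\Bigr)\cdot a_j^{(2)} .
\]
Only quadratic forms are needed for each $j$, and the two sums are matrix
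products. For vector functions, Theorem~\ref{thm:tensor} can be applied to each
output. For long programs this replaces the relative cost
$\mathcal{O}(m\cdot n^{p-1})$ by
$\mathcal{O}(m\cdot n^{\lfloor2p/3\rfloor+\epsilon})$, also when \fma\
operations are counted.

Theorem~\ref{thm:main} limits further progress. Let $\kappa_p(n)$ be the
relative cost of the list of all partial derivatives of order $p$ for $m=1$.

\begin{corollary}\label{cor:tensor}
Fix $p\ge1$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] $\Omega(n^{\lfloor p/2\rfloor})\le\kappa_p(n)\le
n^{\lfloor2p/3\rfloor+o(1)}$. The exponents agree for $p=1,2,4$. In particular,
$\kappa_4(n)=n^{2+o(1)}$.
\item[(b)] If $\kappa_p(n)=\mathcal{O}(n^{\lfloor2p/3\rfloor-\delta})$ for some
$\delta>0$, then there are nonzero trilinear forms $\tau_n$, with dimensions
polynomial in $n$, such that
$\Ram(\tau_n)=\mathcal{O}(n^{-\delta})\cdot R(\tau_n)$.
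\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:tensor}, or Lemma~\ref{lem:known}(a) for
$p=1$.

Let $p=p_1+p_2+p_3$ with $p_i\ge0$. Take three disjoint groups of
$\lfloor n/3\rfloor$ active inputs. The $i$-th group has $d_i=\Theta(n^{p_i})$
monomials of degree $p_i$. The products of one such monomial from each group
are distinct monomials of degree $p$, and an operator $P$ that involves only
derivatives of order $p$ can take arbitrary values on them. Every nonzero
trilinear form $\tau$ on $\R^{d_1}\times\R^{d_2}\times\R^{d_3}$ is therefore a
restriction of $(a,b,c)\mapsto P(abc)(0)$ for some such $P$. It arises from
$A_P$ by linear substitutions. Theorem~\ref{thm:main} gives
\begin{equation}\label{eqn:any}
\Ram(\tau)\le\Ram(A_P)\le6\,\kappa(P)\le6\,\kappa_p(n).
\end{equation}

For (a) take $p_2=p_3=\lfloor p/2\rfloor$ and $\tau=u_1\cdot\bv^T\bw$. Setting
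$u_1=1$ in all copies turns $s\odot\tau$ into a bilinear form of rank $sd_2$.
So $\Ram(\tau)\ge d_2$.

For (b) take $p_1\le p_2\le p_3=\lceil p/3\rceil$. The forms of rank at most
$t$ are parametrized by $t(d_1+d_2+d_3)$ numbers. Hence some $\tau_n$ has rank
at least $d_1d_2d_3/(d_1+d_2+d_3)=\Omega(n^{\lfloor2p/3\rfloor})$. Apply
Equation~(\ref{eqn:any}).
\end{proof}

Strassen \cite{Strassen1973} conjectured that rank is additive under direct
sums, which would give $\Ram=R$. Shitov \cite{Shitov2019} disproved exact
additivity. We know of no polynomial gap between $\Ram$ and $R$ as in
Corollary~\ref{cor:tensor}(b).

\section{Conclusion}

Finding the best evaluation of the chain rule for a given program is
intractable. The worst case over all programs has a simple description in the
nonscalar measure. For each operator with constant coefficients the relative
cost is, within a factor of $6p$, the amortized rank of one algebra of finite
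dimension. No analysis of the whole program can improve on this, and the
exponential cost of higher-order tangents and adjoints is inherent. For full
derivative tensors of order at least four, in contrast, the customary exponent
can be lowered. That algorithm relies on fast rectangular matrix
multiplication, and we make no claim about its practical speed.

Two questions remain open. The first is the exponent of $\kappa_p(n)$ for
$p=3$ and for $p\ge5$. By Equation~(\ref{eqn:any}) it would be settled if the
amortized rank of generic tensors were shown to be proportional to their rank.
The second is whether lower bounds like those of Theorem~\ref{thm:main} survive
when the linear operations of the function are charged as well, as they are in
the \fma\ count of \cite{Naumann2021}.

\end{document}
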